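# The Smallest Initial Bias for Belief-Propagation Decoding of $K=2$ Gallager-type Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study belief propagation (BP) for regular MacKay–Neal codes with $N$ unbiased message bits, two per check, on the binary symmetric channel, at any flip rate where the paramagnetic solution is unstable. For Gaussian initial fields that obey Nishimori's condition and have magnetization $\epsilon\to0$, we prove that BP follows the replica-symmetric recursion whenever $N\epsilon\to\infty$. Below the spinodal point it then retrieves all but an arbitrarily small fraction of the message, after a number of iterations that we determine up to an additive constant. The scale $1/N$ is optimal: for bounded $N\epsilon$, no decoder reliably tells the message from its mirror image. A completely uninformed Gaussian start, with a suitable variance of order $1/N$, attains the same accuracy with probability bounded away from zero.

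---

Sparse-matrix codes are useful because a simple iteration, belief propagation, decodes them well [1,2]. In the variant due to MacKay and Neal (MN), the message bits are not transmitted. For unbiased messages the decoder therefore starts at a fixed point, the paramagnetic solution, and must be pushed away from it.

Kabashima, Murayama and Saad [3] analyzed MN codes with $K$ message bits and $L$ noise bits per check by the replica method. For $K,L\ge3$ they found that Shannon's bound is saturated, but that BP stays paramagnetic. For $K=L=2$ they observed numerically that an initial bias of order $10^{-12}$ leads to successful decoding up to a spinodal flip rate $p_s$. For $K=L=3$, Kasai has since proved saturation under optimal decoding [4], and under BP with spatial coupling and known boundary bits [5].

To our knowledge the observation on $K=2$ has remained unproved. Density evolution [6] describes BP only until loops are felt, which takes a small multiple of $\ln N$ iterations. Amplifying a bias of order $1/N$ takes longer than the diameter of the graph.

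The closest rigorous work is that of Coja-Oghlan, Mossel and Vilenchik [7]. They follow BP from a tiny random start on planted regular 3-colourable graphs of large degree, by comparing it with its linearization, and we borrow this idea. For block models, BP has been analyzed after a separate algorithm [8] or a non-backtracking eigenvector [9] supplies a macroscopic overlap. Random starts have also been treated for approximate message passing on dense matrices [10].

In this Letter we determine how far a Gaussian initial bias obeying Nishimori's condition can be lowered, for $K=2$, every $L\ge2$, and every flip rate at which the paramagnetic solution is unstable. The answer is $1/N$ (Theorem 1). We then deduce what happens for small Gaussian starts with no bias (Theorem 2). The models in [7–10] have pairwise interactions. In an MN code a local disturbance can also polarize the noise spins, which raises the gain of nearby checks. Our main step shows that this feedback cannot outrun the linear instability.

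Fix $C\ge3$, $L\ge2$ and a flip rate $0<p<1/2$. There are $N$ message bits of degree $C$, $M=CN/2$ noise bits of degree $L$, and $M$ checks. Each check has two message sockets and $L$ noise sockets. The sockets of each kind are matched uniformly and independently, giving the matrices $A$ and $B$ of [3]. Parallel edges of this factor graph are treated as distinct.

The message $\xi\in\{\pm1\}^N$ is uniform. The noise bits $\zeta_j=\pm1$ are independent, with mean $\theta=1-2p=\tanh F$. As in [3], the decoder receives the product $J_a$ of the bits at each check $a$. Invertibility of $B$ is not needed. Writing $i,i'$ for the two message bits of check $b$, BP is

$$
\begin{aligned}
h^{t+1}_{ia}&=\sum_{b\in\partial i\setminus a}\tanh^{-1}\Big[J_b\tanh h^t_{i'b}\prod_{j\in\partial b}\tanh(F+g^t_{jb})\Big],\\
g^{t+1}_{ja}&=\sum_{b\in\partial j\setminus a}\tanh^{-1}\Big[J_b\tanh h^t_{ib}\tanh h^t_{i'b}\prod_{j'\in\partial b\setminus j}\tanh(F+g^t_{j'b})\Big].
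\end{aligned}\tag{1}
$$

We write $X=(h,g)$ and $X^{t+1}=\Phi X^t$. The paramagnetic solution is $X=0$. Let $\bar h_i^t$ be the first sum in (1) taken over all $b\in\partial i$. The magnetization is $m(t)=N^{-1}\sum_i\xi_i\tanh\bar h_i^t$, and the estimate $\operatorname{sign}\bar h_i^t$ is wrong on a fraction at most $1-m(t)$ of the bits. Put

$$q=C-1,\qquad \mu=\theta^L,\qquad \lambda=q\mu^2 .$$

**Throughout we assume $\lambda>1$**, the instability condition for the paramagnetic solution (see [5]).

The initial condition is

$$h^0_{ia}=w\epsilon\,\xi_i+\sqrt\epsilon\,z_i,\qquad g^0=0,\tag{2}$$

with independent standard normal $z_i$ and $w\in\{0,1\}$. For $w=1$ it obeys Nishimori's condition and has magnetization $\epsilon+o(\epsilon)$. For $w=0$ it carries no information. Until the theorems we assume $\epsilon\to0$ and $N\epsilon\to\infty$. We set

$$v_t=\epsilon\lambda^t,\qquad T=\lfloor\ln(1/\epsilon)/\ln\lambda\rfloor .$$

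Iterating the saddle-point equations of [3] gives the density-evolution map $\mathcal T$. It acts on the pair of laws of the gauged fields $\xi h$ and $y=\zeta(F+g)$ by

$$
h'=\sum_{1}^{q}\tanh^{-1}\Big[\tanh h\prod_1^L\tanh y\Big],\qquad
y'=F\zeta+\sum_1^{L-1}\tanh^{-1}\Big[\prod_1^2\tanh h\prod_1^{L-1}\tanh y\Big],\tag{3}
$$

where every occurrence of a variable is an independent copy. The magnetization $m[\cdot]$ of a pair is $\mathbb E\tanh h'$ with $C$ terms in place of $q$. Let $\mathcal N_w(\delta)$ be the pair consisting of the normal law of mean $w\delta$ and variance $\delta$, and the law of $F\zeta$.

Below, $c$ denotes positive constants depending only on $C,L,p$; further dependence is shown by subscripts. "Whp" means with probability tending to one, and $O_P,o_P$ denote bounds in probability. We use

$$\|x\|^2=N^{-1}\sum_e x_e^2,\qquad \|X\|_*=\big\|\tanh|X|\big\| .$$

Since $\tanh$ is subadditive on $[0,\infty)$, $\|X-Y\|_*$ is a bounded metric. The check function in (1) is an iterate of $\frac12\ln[\cosh(x+y)/\cosh(x-y)]$. Hence each coordinate of $\Phi^k$ has bounded first and second derivatives, and depends only on nearby inputs. In particular $\|\Phi X-\Phi Y\|_*\le c_1\|X-Y\|_*$ for a constant $c_1$, and the magnetization is Lipschitz in this metric.

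We first map the linearized problem onto a signed graph. A gauge transformation makes $\xi\equiv1$. Let $G$ be the random $C$-regular multigraph whose vertices are the message bits and whose edges are the checks, with signs $\sigma_a=\prod_{j\in\partial a}\zeta_j$. Three standard facts hold whp.

- **(F1)** For each $\eta\in(0,1)$ there is $\delta>0$ such that every set of $n\le\delta N$ vertices of the factor graph spans at most $(1+\eta)n$ edges. Indeed, the expected number of violating sets of size $n$ is at most $c^n(n/N)^{\max(1,\eta n)}$.
- **(F2)** $G$ is tangle-free: no ball of radius $l_0=\lfloor\frac15\log_qN\rfloor$ contains two cycles [11].
- **(F3)** Apart from one eigenvalue $C$, the adjacency eigenvalues of $G$ have modulus at most $2\sqrt q+o(1)$ [12].

By Chebyshev's inequality, the average sign $\mu_N$ is whp within $N^{-1/3}$ of $\mu$. In moment estimates we condition on $(B,\zeta)$ with this property. Given $G$, the checks are assigned to its edges by a uniform bijection. The mean $s_k$ of the product of the signs of $k$ distinct edges therefore satisfies $M\mu_Ns_k=ks_{k-1}+(M-k)s_{k+1}$. Induction gives $s_{k+1}/s_k=\mu_N+O(k/N)$, so

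$$s_k=\mu^k\big(1+O(N^{-1/4})\big)>0\qquad\text{for }k=O(\ln N).\tag{4}$$

The fields $h$ live on darts $e=(i,a)$, that is, on edges $a$ directed away from their tail $i$. Write $\bar e$ for the reverse dart. Define $(Ux)_{(i,a)}=x_i$, $(Vh)_e=\sigma_eh_{\bar e}$ and $D=(UU^{\mathsf T}-I)V$. As in [13], the derivative of $\Phi$ at zero is a non-backtracking operator:

$$(h,g)\mapsto(\Lambda h,0),\qquad \Lambda=\mu D .$$

All walks below are non-backtracking. Let $P_0=I$ and $P_j=U^{\mathsf T}VD^{j-1}U$. The entry $(P_j)_{uu'}$ sums the sign products of the walks of length $j$ from $u$ to $u'$. We have $P_2=P_1^2-CI$ and $P_{j+1}=P_1P_j-qP_{j-1}$ for $j\ge2$. Thus an eigenvalue $r+q/r$ of $P_1$, with $r$ possibly complex and $|r|\ge\sqrt q$, gives the eigenvalue

$$r^j+(q/r)^j+(1-1/q)\sum_{0<i<j}r^{j-i}(q/r)^i\tag{5}$$

of $P_j$. Also $D^tU=UP_t-VD^{t-1}U$ and $D^t=D^{t-1}UU^{\mathsf T}V-D^{t-1}V$. If $\|P_1\|\le r+q/r$ with $r\ge\sqrt q$, it follows that

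$$\|D^t\|\le1+C\sum_{j<t}(t-j)\sum_{i\le j}r^{j-i}q^{i/2}.\tag{6}$$

The same argument applies to the unsigned operator $D_0$ on vectors orthogonal to the constants. A vector of small support has a small projection on the constants. So by (F3), for each $k$ there is $\delta>0$ such that whp

$$\|D_0^tx\|\le c(t+1)^3q^{t/2}\|x\|\qquad\text{for all }t\le k,\ |\operatorname{supp}x|\le\delta N.\tag{7}$$

For the signed operator we count walks, using tangle-freeness as in [12]. The second term below has no logarithmic factor, which is what gives the exact scale $1/N$.

**Lemma 1.** For fixed $\Delta$ and $1\le j\le\Delta\ln N$,

$$\mathbb E\Big[1_{\rm(F2)}\sum_u(P_j)_{uu}^2\Big]\le q^j\big[(\ln N)^{c_\Delta}+c_\Delta\lambda^j/N\big].$$

*Proof.* Expand over ordered pairs of closed walks from a common vertex $u$. Let their union $H$ have $n_e$ edges and $n_v$ vertices, and put $\chi=n_e-n_v\ge0$. Call an edge *single* if it is traversed once in total. If there are $2j-s$ single edges, then $n_e\le2j-s/2$.

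A *shape* is a pair of walks up to relabelling of vertices and sockets. It has at most $(CN)^{n_v}q^{2n_e-n_v}$ labellings, each present with probability at most $2(CN)^{-n_e}$. By (4) it contributes at most

$$4N^{-\chi}q^{n_e}\mu^{2j-s}\le4N^{-\chi}q^j\lambda^{j-s/2}.\tag{8}$$

There are at most $(\ln N)^{c_\Delta(\chi+1)}$ tangle-free shapes with given $\chi$. Indeed, only $u$ can be a leaf, so $H$ is a subdivision of a graph with at most $3\chi+2$ edges, each of length at most $2j$. Given $H$, a walk is specified by its positions every $l_0$ steps and by one of at most two routes for each piece.

If $\chi=0$, both walks cover $H$, so $s=2j$ and the total is at most $q^j(\ln N)^{c_\Delta}$. The terms with $\chi\ge2$ total $o(q^j\lambda^j/N)$. If $\chi=1$ and one walk has no single edge, then $s\ge j$. These terms total at most $q^j(\ln N)^{c_\Delta}\lambda^{j/2}/N$, which is within the bound by $2xy\le x^2+y^2$.

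Finally, let $\chi=1$ and let each walk have a single edge. A single edge is not a bridge, so deleting one from the second walk leaves the first inside a unicyclic graph. The first walk therefore follows a stem, goes once round a cycle, and returns along the stem. The same holds for the second.

The intersection of these two graphs has no cycle, and it has one more vertex than edges because $\chi=1$. It is thus a tree containing $u$. The shape is determined, up to two choices of gluing, by six integers in $[0,s]$: for each walk, the stem length and the numbers of initial and final steps in this tree. Since $\sum_s(s+1)^6\lambda^{-s/2}<\infty$, (8) gives at most $cq^j\lambda^j/N$. ∎

Define $r\ge\sqrt q$ by $r+q/r=\max(\|P_1\|,2\sqrt q)$. Take an even $j=\Theta(\ln N)$ with $\lambda^{j/2}\ge N^2$, so that $j\ge T$. By (5), Cauchy–Schwarz and Lemma 1,

$$r^j\le|\operatorname{tr}P_j|+N(j+1)q^{j/2}=O_P\big((\mu q)^j\big).$$

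Apply (6) with $\max(r,\mu q)$, noting that $\mu q>\sqrt q$. This gives

$$\max_{t\le T}\lambda^{-t}\|\Lambda^t\|=O_P(1),\qquad \|\Lambda^k\|\le c\lambda^k\ \text{ whp for each fixed }k.\tag{9}$$

We next show that nonlinear perturbations grow at essentially the same rate, even when they contain arbitrarily large fields.

**Lemma 2.** For every $\beta>\lambda$ there are $k\in\mathbb N$ and $\gamma,\delta>0$ such that whp

$$\|\Phi^k(Y+E)-\Phi^kY\|_*\le\beta^k\|E\|_*\qquad\text{for all }\|Y\|_\infty\le\gamma,\ \|E\|_*\le\delta .$$

*Proof.* Fix $\mu'\in(\mu,1)$ with $\rho=\mu'\sqrt q<\lambda$; note that $\rho>1$. We first show that for each $k$ there is $\delta'>0$ such that whp

$$\|\Phi^kX\|_*\le c(k+1)^8\rho^k\|X\|_*\qquad\text{whenever }|\operatorname{supp}X|\le\delta'N.\tag{10}$$

All sets and supports in this argument lie within distance $O(k)$ of $\operatorname{supp}X$. So (7) and (F1) apply to them once $\delta'$ is small.

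Let $(h^t,g^t)=\Phi^tX$ and $x^t=\tanh|h^t|$. Choose $\alpha>0$ so that $\tanh|g|\le L\alpha$ implies $|\tanh(F+g)|^L\le\mu'$. Call a check $b$ *active* at time $t$ if both of its incoming values $x^t$ exceed $\alpha$. Call it *hot* if $\prod_j|\tanh(F+g^t_{jb})|>\mu'$. By (1), a check that is hot at time $t+1$ is joined through a noise bit to one that is active at time $t$.

Let $I_t$ be the set of darts $(i,a)$ for which some $b\in\partial i\setminus a$ is hot at time $t$. Then $x^{t+1}\le\mu'D_0x^t+1_{I_t}$, and so

$$x^t\le(\mu'D_0)^tx^0+\sum_{s<t}(\mu'D_0)^{t-1-s}1_{I_s}.\tag{11}$$

Let $S_t$ consist of the checks hot at time $0$ and the tails of the darts where $(\mu'D_0)^sx^0>\alpha$ for some $s\le t$. By (7), for $t\le k$,

$$|S_t|\le cN(k+1)^7\rho^{2t}\|X\|_*^2 .$$

We claim that if $x^t_{ia}>\alpha$, then some walk in the factor graph of length at most $2t+1$ starts in $S_t$ and ends with the step $i\to a$. This is clear if the first term of (11) exceeds $\alpha$. Otherwise a walk of length $2(t-s)$ through message bits, ending with that step, starts at a check that is hot at some time $s<t$. If $s=0$, this check lies in $S_t$. If $s>0$, it is joined through a noise bit to a check active at time $s-1$. We prepend these two steps and the walk given by induction. No backtracking occurs, since message edges meet noise edges at both junctions.

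A check active at time $t$ receives such walks along both of its message edges. It therefore lies in the union $H$ of all nonempty walks of length at most $4t+2$ with both ends in $S_t$. The graph $H$ has at most $c_k|S_t|$ vertices. By (F1) with $\eta=1/c_k$, its edges outnumber its vertices by at most $|S_t|$.

All leaves of $H$ lie in $S_t$, so at most $3|S_t|$ vertices have degree three or more. Cutting $H$ at these vertices and at $S_t$ leaves at most $5|S_t|$ segments. Each segment is traversed entirely by one of the walks, so its length is at most $4t+2$. Hence there are at most $c(k+1)|S_t|$ active checks at time $t$.

It follows that $\|1_{I_t}\|\le c(k+1)^4\rho^t\|X\|_*$. Inserting this in (11) and using (7) bounds $\|x^t\|$ by $c(k+1)^8\rho^t\|X\|_*$. Since $\|g^k\|_*\le c\|x^{k-1}\|$, (10) follows.

Now take $\gamma\le1$ and write $E=E'+E''$, where $E'$ keeps the entries of modulus at most $\gamma$. For a coordinate $f$ of $\Phi^k$, the derivative bounds give

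$$
\begin{aligned}
f(Y+E')-f(Y)&=\nabla f(0)\cdot E'+O_k(\gamma|E'|),\\
f(Y+E'+E'')-f(Y+E')&=f(E'')+O_k\big(\gamma\min(1,|E''|)\big),
\end{aligned}
$$

where $|\cdot|$ is the maximum over the inputs of $f$. The vector $E''$ has at most $N\delta^2/\tanh^2\gamma$ nonzero entries. For small $\delta$, (9) and (10) therefore give

$$\|\Phi^k(Y+E)-\Phi^kY\|_*\le\big[c\lambda^k+c(k+1)^8\rho^k+c_k\gamma\big]\|E\|_* .$$

Choose $k$, then $\gamma$, then $\delta$. ∎

Let $Y_>$ keep the entries of $Y$ of modulus above $\gamma$. On the event of Lemma 2, every BP orbit $X^t$ and every sequence of states $Y^t$ satisfy

$$\|X^n-Y^n\|_*\le c_\beta\Big[\beta^n\|X^0-Y^0\|_*+\sum_{t<n}\beta^{n-t}\big(\|\Phi Y^t-Y^{t+1}\|_*+\|Y^t_>\|_*\big)\Big].\tag{12}$$

To see this, apply Lemma 2 to $Y^t-Y^t_>$ in blocks of $k$ steps, using the constant $c_1$ within blocks. The bracket increases with $n$, so the smallness hypothesis holds throughout if the final bracket is below a small constant. Otherwise (12) is trivial, because the metric is bounded.

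We apply (12) to linear orbits $\ell^t=\Lambda^th^0$. Let $Q(h)$ be the $g$-part of $\Phi(h,0)$. Set $Y^t=(\ell^t,Q(\ell^{t-1}))$, with $\ell^{-1}=0$, and $\psi(x)=\min(1,|x|^3)$. If the nearby entries of $\ell^t$ and $\ell^{t-1}$ are bounded by a small $u$, then $Q=O(u^2)$, and (1) gives $\Phi Y^t-Y^{t+1}=O(u^3)$. Therefore

$$\|\Phi Y^t-Y^{t+1}\|_*+\|Y_>^t\|_*\le c_\beta\big(\|\psi(\ell^t)\|+\|\psi(\ell^{t-1})\|\big).\tag{13}$$

For the start (2),

$$\ell^t=wv_tW_t+\sqrt{v_t}\,Z_t,\qquad W_t=\lambda^{-t}\Lambda^t\mathbf 1,\qquad Z_t=q^{-t/2}D^tUz .$$

Given the code and the noise, $Z_t$ is a centred Gaussian vector. Call its covariance $\Gamma_t$. Say that $(e,f)$ is an *$R$-pair* if $e=f$, or if a self-avoiding path of $G$ of length at most $R$ starts with $e$ and ends at the tail of $f$.

We write $\langle\cdot\rangle$ for expectation restricted to the event that (F2) holds and $\|\Lambda^t\|\le\lambda^t\ln N$ for all $t\le T$. This event holds whp.

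**Lemma 3.** There are $c_2>0$ and $\kappa\in(0,1/6]$ such that, for $k,s\le t\le T$ and $k\le c_2\ln N$,

$$\langle\|W_t-W_k\|\rangle\le c\lambda^{-k/3},\tag{14}$$

$$\Big\langle N^{-1}\sum_{R\text{-pairs}}\big(\Gamma_t(e,f)-1_{e=f}\big)^2\Big\rangle^{1/2}\le c_R\big(N^{-1/3}+\lambda^t/N\big),\tag{15}$$

$$\big\langle\|\psi(wv_tW_s+\sqrt{v_t}Z_t)\|\big\rangle\le c\,v_t^{1+2\kappa}.\tag{16}$$

*Proof.* On a tree with independent signs, $W_k(e)$ is the Kesten–Stigum martingale [14], whose increment $W_{k+1}-W_k$ has variance $(1-\mu^2)\lambda^{-k-1}$. On $G$ we have $|W_k|\le\mu^{-k}$, and a ball of radius $k+1$ contains a cycle with probability $O(q^{2k}/N)$. With (4), this gives $\mathbb E\|W_{k+1}-W_k\|^2\le c\lambda^{-k}$ for $k\le k_*=\lfloor c_2\ln N\rfloor$, if $c_2$ is small. For $t>k_*$,

$$W_t-W_{k_*}=\sum_{j<t-k_*}(\Lambda/\lambda)^j(W_{k_*+1}-W_{k_*}),$$

whose mean norm is at most $c(\ln N)^2\lambda^{-k_*/2}$. This proves (14).

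The quantity $q^t\Gamma_t(e,f)$ sums sign products over pairs of walks of length $t$ with a common endpoint. The walks start at the tails of $e$ and $f$, with first darts different from $e$ and $f$ respectively. For an $R$-pair, identical walks contribute $q^t1_{e=f}$. For any other pair, delete the common final segment. What remains is a walk $\omega$ of length $2i$, $1\le i\le t$, between the two tails. It does not start with $e$, and it arises at most $q^{t-i}$ times.

Append to $\omega$ the reverse of the path defining the $R$-pair (empty if $e=f$), and cancel backtracking steps. This map is injective, and it multiplies all sign products by a common sign. Its values are nonempty closed walks at the tail $u$ of $e$, of lengths $j$ with $|j-2i|\le R$.

By (4), all sign correlations given $G$ are positive, so adding terms only increases second moments. The $L^2$ norm of $\Gamma_t(e,f)-1_{e=f}$ given $G$ is thus at most $\sum_iq^{-i}\sum_j\|(P_j)_{uu}\|_{L^2}$. Lemma 1 and Minkowski's inequality now give (15).

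For (16), the Gaussian average of $\psi(\sqrt{v_t}Z_t(e))^2$ is at most $cv_t^3$ if $\Gamma_t(e,e)\le2$. Otherwise it is at most $12v_t^2(\Gamma_t(e,e)-1)^2$, because $\psi(x)\le x^2$. Since $\epsilon\ge1/N$, we have $N^{-1/3}+\lambda^t/N\le2v_t^{1/3}$. Hence $\langle\|\psi(\sqrt{v_t}Z_t)\|\rangle\le cv_t^{4/3}$.

Next take $k=\min(s,\lfloor c_3\ln(1/v_t)\rfloor)$, with $c_3\le c_2$ so small that $\mu^{-k}\le v_t^{-1/2}$. Then

$$\|\psi(v_tW_s)\|\le cv_t^{3/2}+3v_t\|W_s-W_k\| .$$

The last norm is zero or, by (14), has mean at most $cv_t^{c_3\ln\lambda/3}$. Finally $\psi(x+y)\le4\psi(x)+4\psi(y)$. ∎

Although $Z_t$ has travelled round many loops, it looks locally like fresh noise.

**Lemma 4.** Let $n\le T$ with $v_n\to\delta>0$. Start BP from $\tilde h=wv_n\mathbf 1+\sqrt{v_n}Z_n$, $\tilde g=0$. After any fixed number of steps, the magnetization and the averages of bounded continuous functions of the fields converge in probability to their values under (3) started from $\mathcal N_w(\delta)$.

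*Proof.* Take the computation trees of two independent uniform roots. Whp they are disjoint and free of loops. We show that $\Gamma_n$, restricted to their leaf darts, tends to the identity in probability.

Leaf darts point towards the root. Diagonal entries, and pairs whose connecting path in the tree avoids noise bits, are therefore $R$-pairs for a fixed $R$. They are covered by (15), because $\lambda^n/N=v_n/(N\epsilon)\to0$.

For the other pairs, (9) gives $\|\Gamma_n\|=O_P(\lambda^n)=o_P(N)$, and (15) gives $\operatorname{tr}\Gamma_n=O_P(N)$. Hence

$$\sum_{e,f}\Gamma_n(e,f)^2=o_P(N^2).$$

This settles leaves in different trees.

It remains to treat paths through a noise bit. Condition on $B$, $\zeta$ and the signed graph, which fixes $\Gamma_n$. The assignment of checks to edges is then uniform among sign-preserving bijections. Expose it along a self-avoiding path of bounded length from $e$. After its last noise bit, the path enters a new check, whose edge is uniform among $\Theta(N)$ candidates. So any given $f$ is reached with probability $O(1/N)$, and the last display settles these pairs too.

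Given the code and the noise, the first two moments of each average thus agree, up to $o_P(1)$, with those for independent Gaussian leaves. For independent leaves the assertion is ordinary density evolution [6]. ∎

We can now identify the trajectory of the decoder.

**Proposition.** For $w\in\{0,1\}$ and $v>0$, the weak limit

$$\Pi_w(v)=\lim_{k\to\infty}\mathcal T^k\mathcal N_w(v\lambda^{-k})$$

exists, and $\mathcal T\Pi_w(v)=\Pi_w(\lambda v)$. Let $d$ be a fixed integer, and suppose that $\epsilon\to0$, $N\epsilon\to\infty$ and $v_{T+d}\to v$. Then the empirical laws of the gauged fields at time $T+d$ converge in probability to $\Pi_w(v)$, and $m(T+d)\to m[\Pi_w(v)]$.

*Proof.* Put $\beta=\lambda^{1+\kappa}$, and restrict $\langle\cdot\rangle$ further to the event of Lemma 2. By (12), (13) and (16), for $t\le T$,

$$\langle\|X^t-Y^t\|_*\rangle\le cv_t^{1+2\kappa},\qquad\text{and hence}\qquad\langle\|X^t\|_*\rangle\le c\sqrt{v_t}.\tag{17}$$

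The second bound uses (14) with $k=0$, and (15).

Fix a large $k$ and put $n=T+d-k$. Let $\tilde X^t$, $t\ge n$, be the orbit of Lemma 4 started at time $n$. Its linear orbit is $wv_tW_{t-n}+\sqrt{v_t}Z_t$, so it satisfies (17) with its own $\tilde Y^t$. At time $n'=T+d-\lfloor k/2\rfloor$, (14) and (17) give

$$\langle\|X^{n'}-\tilde X^{n'}\|_*\rangle\le cv_{n'}^{1+2\kappa}+cv_{n'}\lambda^{-k/6}\le c_v\lambda^{-(1+2\kappa)k/2}.\tag{18}$$

To continue, we need large fields in $\tilde X$ to be rare. Run (3) for $j$ steps from $\mathcal N_w(v\lambda^{-k})$. Write $x=\tanh|h|$, $x_g=\tanh|g|$ and $u=v\lambda^{j-k}$. We claim that for $u\le1$ and every integer $r\ge1$,

$$\mathbb Ex^r\le c_ru^{r/2},\qquad\mathbb Ex_g^r\le c_ru^r.\tag{19}$$

The second bound follows from the first at the previous step, since $x_g$ is at most a sum of $L-1$ products of two independent copies of $x$. For $r\le2$, the first follows from (17) for $\tilde X$ and Lemma 4.

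For $r\ge3$ we use induction on $r$. Subadditivity of $\tanh$ and the bound $|\tanh(F+g)|\le\theta+x_g$ show that the next value $x'$ satisfies

$$\mathbb Ex'^r\le q(\mu^r+c_ru)\,\mathbb Ex^r+c_ru^{r/2}.$$

For small $u$ the coefficient is at most $\lambda<\lambda^{r/2}$, so $\mathbb Ex^r/u^{r/2}$ stays bounded. For $u$ bounded below, (19) is trivial. This proves (19).

By Lemma 4 and (19), $\limsup_N v_t^{-r}\langle\|\tilde X^t_>\|_*\rangle\le c_r$ for every $r$, at each time $t\le T$ a fixed number of steps after $n$. Fix $k_1$ with $|d|\le k_1\le\lfloor k/2\rfloor$. Apply (12) with $Y=\tilde X$ from time $n'$ to time $T+d-k_1$, and use the Lipschitz constant $c_1$ for the last $k_1$ steps. With (18), for $r\ge2$,

$$\limsup_N\langle\|X^{T+d}-\tilde X^{T+d}\|_*\rangle\le c_1^{k_1}\big(c_v\lambda^{-\kappa k/2}+c_{v,r}\lambda^{-rk_1}\big).$$

Choose $r$ with $\lambda^r>c_1$. Letting $k\to\infty$ and then $k_1\to\infty$ shows that the left side tends to zero with $k$.

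By Lemma 4, the empirical laws of $\tilde X^{T+d}$ tend to $\mathcal T^k\mathcal N_w(v\lambda^{-k})$. The orbit $X$ does not depend on $k$, so these laws are Cauchy in the bounded-Lipschitz metric. Their limit is the limit for $X^{T+d}$, and the magnetizations converge in the same way. Every $v>0$ arises from some choice of $\epsilon$ and $d$. Finally, $\mathcal T\Pi_w(v)=\Pi_w(\lambda v)$ by continuity of $\mathcal T$. ∎

For small $v$, (17) and Lemma 4 show that $\Pi_w(v)$ has $\mathbb E\tanh^2h\ge cv$, since the term $\sqrt vZ$ dominates. By (3) the law of $h$ then remains nondegenerate, so $\Pi_w(v)$ is never paramagnetic.

We now turn to decoding, and treat the biased and unbiased starts separately. A law on $(-\infty,\infty]$ is *symmetric*, or obeys Nishimori's condition, if $P(-dh)=e^{-2h}P(dh)$. Symmetric laws are partially ordered by channel degradation, with more informative laws being larger. We use the following facts from [6, Ch. 4].

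- The map $\mathcal T$ preserves symmetry and order, and is weakly continuous on symmetric laws.
- Monotone sequences converge. Symmetry and order pass to limits.
- The magnetization is continuous and monotone in this order.

**Theorem 1.** Let $K=2$, $C\ge3$, $L\ge2$, $0<p<1/2$ and $\lambda>1$. Among the symmetric fixed points of $\mathcal T$ other than the paramagnetic one, there is a least. Let $m_*$ be its magnetization. Consider the start (2) with $w=1$.

(a) For every $\eta>0$ there is $d_0$ with the following property. For each fixed $d\ge d_0$ and each sequence $\epsilon\to0$ with $N\epsilon\to\infty$,

$$|m(T+d)-m_*|\le\eta\quad\text{whp},\qquad \limsup_N\ \mathbb E\max_{t\le T-d}|m(t)|\le c\lambda^{-d/2}.$$

(b) For every $\epsilon>0$, any estimate $S$ computed from the code, $J$ and $h^0$ has $S\cdot\xi\le0$ with probability at least $\frac14e^{-4N\epsilon}$.

*Proof.* The pairs $\mathcal N_1(\delta)$ are symmetric and increase with $\delta$. So $\Pi_1(v)$ is symmetric and increases with $v$. Its limit $\Pi_*$ as $v\to\infty$ is a non-paramagnetic symmetric fixed point.

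Let $\Pi$ be any other such fixed point. Its $y$-law dominates the law of $F\zeta$. By taking hard decisions, its $h$-law dominates a binary symmetric channel with fields $\pm b$ for some $b>0$. Hence it dominates every symmetric law on $[-b,b]$.

Move the mass of the Gaussian in $\mathcal N_1(v\lambda^{-k})$ that lies outside $[-b,b]$ to zero. The resulting pair and its iterates are dominated by $\Pi$. After $k$ steps, the modification changes the laws by at most $c^k\exp(-c_{b,v}\lambda^k)\to0$ in total variation. Thus $\Pi$ dominates every $\Pi_1(v)$, and $\Pi_*$ is least.

Choose $d_0\ge0$ with $m[\Pi_1(\lambda^{d_0-1})]>m_*-\eta$. Since $\lambda^{d-1}<v_{T+d}\le\lambda^d$, the Proposition applied along subsequences gives the first part of (a). The second part follows by summing (17) over $t\le T-d$.

For (b), the messages $\xi$ and $-\xi$ give the same $J$. The likelihood ratio between their laws of $h^0$ has second moment $e^{4N\epsilon}$. Let $f$ be the probability that $S\cdot\xi\le0$. Changing $\xi$ to $-\xi$ and applying Cauchy–Schwarz gives $(1-f)^2\le e^{4N\epsilon}f$, which implies the bound. ∎

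By minimality, $m_*=1$ exactly when no symmetric fixed point has $0<m<1$. This is the criterion that defines the spinodal point in [3]: the sub-optimal ferromagnetic solution has disappeared. We say that $p$ is *below the spinodal point* when this holds and $\lambda>1$.

This range is nonempty for all $C\ge3$ and $L\ge2$. It contains every $p$ with $b_0=2\sqrt{p(1-p)}\le1/(4L)$. Indeed, such $p$ has $\lambda\ge2(1-Lb_0^2)>1$. Let $b_1=\mathbb Ee^{-h}<1$ and $b_2=\mathbb Ee^{-y}\le b_0$ be the Bhattacharyya parameters of $\Pi_*$. These parameters multiply at bits, and their complements are supermultiplicative at checks [6]. With $a=(1-b_2)^L\ge3/4$, we get $b_1\le(1-a+ab_1)^2$. Since $b_1<1$,

$$b_1\le\Big(\frac{1-a}{a}\Big)^2\le\frac49Lb_2,\qquad b_2\le b_0\big(2b_1+(L-1)b_2\big)\le\frac{b_2}2 .$$

Hence $b_1=b_2=0$ and $m_*=1$. Decoding from a vanishing bias is thus possible for $K=2$, $L\ge3$ as well, although [3] groups these codes with the impractical ones.

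Theorem 1(b) concerns only the choice between the message and its mirror image. With no bias at all, a fluctuation of the random start can still trigger decoding.

**Theorem 2.** Under the assumptions of Theorem 1 on $K,C,L,p$, consider the start (2) with $w=0$.

(a) For every $\eta>0$ there are $s$ and $d$ such that the following holds for $\epsilon=s/N$ and all large $N$. With probability at least $1-\eta$ over the code, the message and the noise,

$$\mathbb P_z\big[m(T+d)\ge m_*-\eta\big]\ge\tfrac14e^{-s}.$$

(b) If $\epsilon\to0$ and $N\epsilon\to\infty$, then for each fixed $d$, $m(T+d)\to0$ in probability, while $\|h^{T+d}\|_*$ is whp bounded away from zero.

*Proof.* Take $d=d_0$ from Theorem 1, and call $m(T+d)\ge m_*-\eta$ success. There is an $s$ such that the start with $w=1$ and $\epsilon=s/N$ fails with probability at most $\eta/2$ for all large $N$. Otherwise a diagonal sequence with $s\to\infty$ and $s/N\to0$ would contradict Theorem 1(a).

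By Markov's inequality, on a set of instances of probability at least $1-\eta$, the conditional success probability for $w=1$ is at least $1/2$. The likelihood ratio of the start with $w=1$ against the start with $w=0$ has second moment $e^s$. Cauchy–Schwarz gives (a).

For $w=0$, the law of $h$ in (3) remains invariant under $h\to-h$. So $m[\Pi_0(v)]=0$, although $\Pi_0(v)$ is not paramagnetic. The Proposition, applied along subsequences, gives (b). ∎

Part (b) shows that the size of the random start matters. A vanishing unbiased start of variance much larger than $1/N$ leaves the paramagnetic solution in a spin-glass direction.

Part (a) yields a decoder below the spinodal point. Run BP from a constant number of independent starts, and keep the output that agrees best with a constant number of known message bits at random positions. By Hoeffding's inequality, any prescribed positive bit error rate and failure probability are met in $O(N\ln N)$ operations. The number of known bits does not grow with $N$.

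In this Letter we followed BP for $K=2$ MN codes through its whole escape from an unstable paramagnetic solution. For Gaussian fields obeying Nishimori's condition, the bias used in [3] can be lowered to any order above $1/N$, and no further if the message is to be told from its mirror image. The escape takes $\ln(1/\epsilon)/\ln\lambda+O(1)$ iterations. Our statements concern bit errors, at times up to $T+d$ for fixed $d$. We have not proved the stronger suggestion of [3] that a single run succeeds from nearly every initial condition. That question, including starts of order one, remains open, as do the extensions to irregular degrees and other channels.
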